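# Discount-free planning for deterministic dynamics: the price of not knowing γ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study budgeted planning with deterministic dynamics when the discount factor $\gamma$ is announced only after the budget has been spent. The scale-free planner PlaTγPOOS adapts to the rewards, the noise and the smoothness, but it needs $\gamma$. We determine what this last input is worth. Without it, the branching factor $\kappa$ in the polynomial rates is replaced by an explicit larger one, $\bar\kappa$. For smoothness $\rho$ and $\kappa=\rho^{-\beta}$, the exponent $\beta$ becomes $(\beta+\sqrt{\beta^2+4\beta})/2$ if $\beta\le 1/2$, and $\beta+1/2$ otherwise, until $\bar\kappa$ reaches the number of actions. For $\kappa=1$ and no noise, the nearly exponential rate drops to $\exp(-\Theta(\log^2 n))$. We introduce ECHIDNA, a parameter-free algorithm that attains these rates for all discount factors from one exploration, and we prove matching lower bounds with and without noise.

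## 1 Introduction

We consider a planner that queries a generative model $n$ times *before it learns how the future will be discounted*. It is then given $\gamma\in(0,1)$ and must recommend a first action without further queries. Equivalently, it outputs a map from discount factors to actions. The dynamics are deterministic, the rewards may be noisy, and the loss is the simple regret at $\gamma$.

For a known discount factor, the rates of OPD (Hren & Munos, 2008) and OLOP (Bubeck & Munos, 2010) are governed by the branching factor $\kappa$ of the near-optimal action sequences. PlaTγPOOS (Bartlett et al., 2019b) removes the need to know the ranges of the rewards and of the noise. Apart from the budget and the action set, $\gamma$ is its only input. Yet $\gamma$ expresses a preference of the user, who may want to see the consequences of several choices before making one (Vamplew et al., 2024).

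There are two obvious ways to do without $\gamma$. Uniform exploration replaces $\kappa$ by the number of actions $K$. Planning separately on a grid of discount factors multiplies the cost of accuracy $\varepsilon$ by $1/\varepsilon$. In general, both are far from optimal.

**Our contributions** We show that

- the optimal polynomial rates are those of planning with a known discount, with $\kappa$ replaced by the *discount-free branching factor* $\bar\kappa$ of Definition 2;
- for $\kappa=1$ and no noise, the optimal rate is quasi-polynomial;
- one algorithm attains all these rates, with no knowledge of the problem, and needs the problem to be regular *only at the announced discount factor*;
- no planner improves on them, even if it knows all the other parameters and the problem is regular on a whole interval of discount factors.

Our polynomial bounds match up to factors $n^{o(1)}$. In the quasi-polynomial case, the constants in the two exponents differ by a factor that tends to $2$ as the constant $C$ of Definition 1 grows.

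The dependence of optimal policies on $\gamma$ in a known finite MDP goes back to Smallwood (1966). Fedus et al. (2019) and Sherstan et al. (2020) learn values for many discount factors at once, without minimax guarantees. Announcing the objective after exploration is the protocol of reward-free (Jin et al., 2020) and preference-free exploration (Wu et al., 2021), whose bounds scale with the number of states. Here the state space may be infinite and the rate itself changes. We know of no earlier bound for this question in terms of the branching factor.

## 2 Background

We use the model of Bartlett et al. (2019b), with action set $A=\{0,\dots,K-1\}$ and $K\ge2$. A *node* of depth $h$ is a sequence $a=(a_0,\dots,a_{h-1})\in A^h$, and $a_{[t]}$ is its prefix of length $t$. The mean reward $r_t(a)$ of step $t$ depends only on $a_{[t+1]}$. Mean rewards are nonnegative and bounded.

*Opening* a node returns one sample of the last reward of each of its $K$ children. Given the past, each sample has the correct mean and lies within $b$ of it, so it may be negative. The rewards are **deterministic** if $b=0$ and **stochastic** if $b>0$.

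### 2.1 The planning tree

For a discount factor $x$ and a finite or infinite sequence $a$ of length $h$, let
$$u_x(a)\triangleq\sum_{t<h}x^t r_t(a).$$
Let $v_x(a)$ be the maximum of $u_x$ over the infinite sequences extending $a$, and let $v_x^\star\triangleq v_x(\emptyset)$.

**Definition 1.** Let $\nu>0$, $0<\rho\le\gamma<1$, $\kappa\in[1,K]$ and $C\ge1$. The discount factor $\gamma$ is **$(\nu,\rho,\kappa,C)$-regular** if, for all $h\ge0$,

1. $u_\gamma(a)\ge v_\gamma(a)-\nu\rho^h$ for all $a\in A^h$, and
2. at most $C\kappa^h$ nodes $a\in A^h$ satisfy $u_\gamma(a)\ge v^\star_\gamma-3\nu\rho^h$.

These are the smoothness and branching conditions under which PlaTγPOOS is analyzed.

**Definition 2.** Let $\beta\triangleq\log\kappa/\log(1/\rho)$, and set
$$d_0\triangleq\frac{\beta+\sqrt{\beta^2+4\beta}}{2},\qquad d\triangleq\min\Big\{d_0,\ \beta+\frac12\Big\}.$$
The **discount-free branching factor** is $\bar\kappa\triangleq\min\{K,\rho^{-d}\}$.

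Note that $\beta=d_0^2/(1+d_0)$, and that $d=d_0$ exactly when $\beta\le1/2$. We have $\bar\kappa>\kappa$ whenever $1<\kappa<K$.

### 2.2 Discount-free planning under a numerical budget

The planner makes at most $n$ openings, adaptively. It then receives $\gamma$ and recommends $a(n,\gamma)\in A$. Its simple regret is
$$R_n(\gamma)\triangleq v_\gamma^\star-v_\gamma\big(a(n,\gamma)\big).$$
In our upper bounds, constants and $o(1)$ terms depend only on $K,\nu,\kappa,C,b$ and on a compact subset of $(0,1)$ containing $\rho$ and $\gamma$. Throughout, $L\triangleq\lceil\log_2n\rceil$, and $H\triangleq L^3$ is the largest depth that we explore.

## 3 One discount vs. all discounts

With one discount factor, a planner keeps about $\kappa^h$ nodes at depth $h$. With many, it must keep such a group for each node that is clearly the best one at some discount factor. We therefore count these winners.

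A set $F\subseteq A^h$ is **separated** on an interval $I$ if each $a\in F$ has a point $x_a\in I$ such that
$$u_{x_a}(a)\ge u_{x_a}(a')+\nu\rho^h\qquad\text{for all }a'\in F\setminus\{a\}.$$
A closed interval $I\subseteq[0,1]$ is a **window** for $\gamma$ if $\gamma\in I$ and $|I|\le\gamma/(2H)$. We prove the following in Appendix A.

**Proposition 1.** *Let $\gamma$ satisfy condition 1 of Definition 1, let $I$ be a window for $\gamma$, and let $0\le t<h\le H$. Let $F\subseteq A^h$ be separated on $I$, with $U$ distinct prefixes of length $t$. Then:*

*(a) $|F|\le2\rho^{-h/2}$;*

*(b) for every $\zeta>0$, there is a constant $c_\zeta$ such that $|F|\le c_\zeta\, e^{\zeta h}\,(U+\rho^{t-h})$;*

*(c) if $\rho^{h-t}>H|I|/\gamma$, then $|F|=U$.*

Part (a) is the familiar square-root bound for approximating a convex function (see Rote, 1992). Part (b) uses the tree. Two nodes with a common prefix of length $t$ have nearly the same *slope* in $x$, so they can only win at points about $\rho^{h-t}$ apart. This alone bounds $|F|$ by the product of $U$ and $\rho^{t-h}$. Part (b) replaces the product by a *sum*.

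This explains Definition 2. Suppose that $\rho^{-dt}$ nodes are kept at each depth $t$. Taking $t\approx h/(1+d)$ in (b) leaves about $\rho^{-hd/(1+d)}$ winners at depth $h$, each with $\rho^{-\beta h}$ near-ties. Together with (a), this suggests
$$d=\beta+\min\Big\{\frac d{1+d},\ \frac12\Big\},$$
whose solution is the $d$ of Definition 2. The next two sections show that this exponent is both attainable and unavoidable.

## 4 Deterministic dynamics and rewards

Our basic routine, Beam, is in Figure 1. Like SequOOL (Bartlett et al., 2019a), it goes down the tree one depth at a time and uses no confidence bounds. It scores a node by its largest *margin*, over an interval of discount factors, above the node of a prescribed rank. A discount factor with too many near-ties produces only small margins, so it cannot crowd out the nodes needed by a regular one.

> **Input:** an interval $I$ with right end $g$, a level $p$, ranks $(k_h)$, widths $(W_h)$, a budget
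>
> **Initialization:** $O_0\gets\{\emptyset\}$
>
> **For** $h=1$ to $H$, as long as the budget covers step 1:
>
> 1. Open each node of $O_{h-1}$ exactly $\lceil2^pg^{2(h-1)}\rceil$ times. Let $S_h$ be the set of their children. Define $\hat u_x$ from the empirical means of this run.
> 2. For $a\in S_h$, set $\hat\mu(a)\gets\max_{x\in I}\big(\hat u_x(a)-\hat u_x^\circ\big)$. Here $\hat u^\circ_x$ is the $(\lfloor k_h\rfloor+1)$-th largest value of $\hat u_x$ on $S_h$, or $-\infty$ if there is none.
> 3. Let $O_h$ be the $\lfloor W_h\rfloor$ nodes of $S_h$ with the largest $\hat\mu$, or all of $S_h$ if it has fewer nodes.

*Figure 1: The routine Beam$(I,p,k,W)$*

ECHIDNA, given in full in Section 5, shares its budget among runs of Beam with different inputs, as POO (Grill et al., 2015) does for unknown smoothness. When $b=0$, it recommends the first action of the node with the largest $u_\gamma$ among those found by runs with $\gamma\in I$.

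**Theorem 1.** *Let $b=0$. For every problem and every $(\nu,\rho,\kappa,C)$-regular $\gamma$, ECHIDNA satisfies the following.*

- *If $\kappa=1$, then $R_n(\gamma)\le\exp\Big(-(1-o(1))\dfrac{\log^2n}{4\log(4C)}\Big)$.*
- *If $\kappa>1$, then $R_n(\gamma)\le n^{-\frac{\log(1/\rho)}{\log\bar\kappa}+o(1)}$.*

For the lower bounds, fix $K,\gamma,\nu,\rho,\kappa,C$. Call a problem **uniformly regular** if every $x\in(0,\gamma]$ is $(\nu,\rho x/\gamma,\kappa,C)$-regular. The planner may know all these parameters. Only the announced discount factor $\gamma_n$ is hidden from it.

**Theorem 2.** *There is $C_0=C_0(K,\gamma,\rho,\kappa)$ such that the following holds for $C>C_0$ and $b=0$. For every planner and all large $n$, there are a uniformly regular problem and a discount factor $\gamma_n\in[\gamma-o(1),\gamma]$ with the following property.*

- *If $\kappa=1$, then $\mathbb E R_n(\gamma_n)\ge\exp\Big(-(1+o(1))\dfrac{\log^2n}{2\log(C/C_0)}\Big)$.*
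- *If $\kappa>1$, then $\mathbb E R_n(\gamma_n)\ge n^{-\frac{\log(1/\rho)}{\log\bar\kappa}-o(1)}$.*

In the hard problems, *an optimal sequence of actions spells out the base-$K$ digits of the discount factor*. A planner that knows the discount can follow its digits. Any other planner has to prepare for all digit sequences.

**On the reset condition** Suppose that a node must be reached from the root before each opening. This multiplies the cost of ECHIDNA by at most $H$, which changes none of our statements.

## 5 Deterministic dynamics, stochastic rewards

Figure 2 gives the complete algorithm. It takes its ranks and widths from the set of geometric sequences
$$\mathcal G\triangleq\big\{\,t\mapsto2^{\,i+jt/H}\ :\ i\in\{0,\dots,L\},\ j\in\{0,\dots,LH\}\big\}.$$
A *record* is a node of some set $S_h$ of some run, together with the estimates $\hat u$ and the level $p$ of that run.

> **Input:** $n$, $A$
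>
> **Initialization:** $Z\gets2(L+1)^2|\mathcal G|^2$, $\ G\gets\lceil\sqrt n\,\rceil$, $\ T\gets\lfloor n/(2KGH)\rfloor$, $\ e_p\gets HL\,2^{-p/2}$
>
> **◂ exploration ▸** For each closed dyadic interval $I\subseteq[0,1]$ with $|I|\ge2^{-L}$, each $p\in\{0,\dots,L\}$ and each $k,W\in\mathcal G$, run Beam$(I,p,k,W)$ with budget $|I|\,n/Z$.
>
> **◂ validation ▸** For each $x\in\{1/G,2/G,\dots,1\}$ and each $c\in A$, let $a^{x,c}$ maximize $\hat u_x$ over all records with first action $c$. Open each proper prefix of $a^{x,c}$ exactly $T$ times. Set $\chi\gets1$ if any reward has ever produced two different samples, and $\chi\gets0$ otherwise.
>
> **Output, given $\gamma$:** the first action of a record maximizing $\hat u_\gamma-\chi e_p$ among the runs with $\gamma\in I$.

*Figure 2: The ECHIDNA algorithm*

Sampling depth $h$ in proportion to $g^{2h}$ is an idea of PlaTγPOOS. That algorithm ends by re-estimating a few candidates, but here the candidates depend on $\gamma$ and are too numerous for that. Our validation only tests for the *presence* of noise. If noise is found, we penalize the poorly sampled records. If none is found, any remaining noise is too rare to cost more than $n^{-1/2+o(1)}$.

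### 5.1 Analysis of ECHIDNA

Let $\xi$ be the event that every record of every run satisfies $|\hat u_x-u_x|\le e_p$ for all $x$ in the interval of that run. Fix a regular $\gamma$ and an infinite sequence $a^\star$ that is optimal for it. For a given run, let $M_t$ be the largest size of a subset of $S_t$ that is separated on $I$.

**Lemma 1.** *Consider a run that reaches depth $h$ and whose interval is a window for $\gamma$. Then $a^\star_{[h]}\in S_h$ if (1) and (2) both hold:*

*(1) either $b=0$, or $\xi$ holds and $e_p\le\nu\rho^h/4$;*

*(2) $k_t\ge C\kappa^t$ and $W_t\ge2k_tM_t$ for all $1\le t\le h$.*

Condition (1) asks for enough samples, and condition (2) asks for a wide enough beam. Proposition 1 bounds $M_t$ in terms of the earlier widths, which lets us satisfy (2) with widths close to $\bar\kappa^{\,t}$. Define
$$\alpha\triangleq\begin{cases}\dfrac12&\text{if }\gamma^2\bar\kappa\le1,\\[2mm]\dfrac{\log(1/\rho)}{\log(\gamma^2\bar\kappa/\rho^2)}&\text{if }\gamma^2\bar\kappa>1.\end{cases}$$

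**Theorem 3 (upper bound).** *Let $b>0$. For every problem and every $(\nu,\rho,\kappa,C)$-regular $\gamma$, ECHIDNA satisfies $\mathbb ER_n(\gamma)\le n^{-\alpha+o(1)}$.*

**Theorem 4 (lower bound).** *Let $b>0$ and $C>C_0$. For every planner and all large $n$, there are a uniformly regular problem with noise range $b$ and a discount factor $\gamma_n\in[\gamma-o(1),\gamma]$ such that $\mathbb ER_n(\gamma_n)\ge n^{-\alpha-o(1)}$.*

The upper bounds are proved in Appendix D and the lower bounds in Appendix E. Table 1 compares them with the rates for a known discount.

| | $\gamma$ known (Bartlett et al., 2019b) | $\gamma$ announced afterwards |
|---|---|---|
| $b=0,\ \kappa=1$ | $\exp(-\Omega(n/\log n))$ | $\exp(-\Theta(\log^2n))$ |
| $b=0,\ \kappa>1$ | $n^{-\log(1/\rho)/\log\kappa}$ | $n^{-\log(1/\rho)/\log\bar\kappa}$ |
| $b>0$ | $n^{-\log(1/\rho)/\log(\max\{1,\gamma^2\kappa\}/\rho^2)}$ | $n^{-\log(1/\rho)/\log(\max\{1,\gamma^2\bar\kappa\}/\rho^2)}$ |

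*Table 1: Simple regret, up to factors $n^{o(1)}$.*

**Comparison with OLOP** Take $\rho=\gamma$ and $b>0$. OLOP, which knows $\gamma$, has rate $n^{-1/\max\{2,\beta\}}$. By Theorems 3 and 4, this exponent is attainable without $\gamma$ if and only if $\kappa\le\gamma^{-3/2}$, or $K\le\gamma^{-2}$, or $\kappa=K$. For large $K$, the threshold for the rate $n^{-1/2}$ thus moves from $\kappa=\gamma^{-2}$ to $\kappa=\gamma^{-3/2}$.

**Easy problems suffer most** Without noise, accuracy $\varepsilon$ costs $\varepsilon^{-\beta}$ openings if $\gamma$ is known. For small $\beta$, it costs $\varepsilon^{-d}$ otherwise, with $d\sim\sqrt\beta$. The ratio of the two exponents is therefore unbounded.

**Adaptation to the noise** The same algorithm satisfies Theorems 1 and 3, without being told $b$ or whether $b=0$. Unlike Bartlett et al. (2019b), we treat $b$ as fixed and do not track how the bounds scale with it.

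## 6 Numerical illustration

Table 2 evaluates the exponent $e$ such that accuracy $\varepsilon$ costs $\varepsilon^{-e+o(1)}$ openings. The last row is for separate planning at $1/\varepsilon$ grid points, all assumed regular. We report no experiments. ECHIDNA is designed to identify the rates, and its polylogarithmic overhead $Z$ is large.

| $\beta$ | $1/110$ | $1/6$ | $1/2$ | $3/2$ | $2$ |
|---|---|---|---|---|---|
| $\gamma$ known | 0.009 / 2 | 0.167 / 2 | 0.5 / 2 | 1.5 / 2 | 2 / 2 |
| ECHIDNA (optimal) | 0.1 / 2 | 0.5 / 2 | 1 / 2 | 2 / 2 | 2.5 / 2.5 |
| grid | 1.009 / 3 | 1.167 / 3 | 1.5 / 3 | 2.5 / 3 | 3 / 3 |

*Table 2: Budget exponents without / with noise, for $\rho=\gamma$ and large $K$.*

## A On the discount-free branching factor

The upper envelope of $U$ polynomials of bounded degree has a nearly linear number of pieces (Sharir & Agarwal, 1995). We need a version of this fact that tolerates perturbations of the slopes, and we prove it directly.

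**Lemma 2.** *Let $f_1,\dots,f_M$ be $C^1$ functions on an interval $J_0$ of length at most $1$, let $0<\eta\le\sigma$, and let $s\ge1$ be an integer. Assume that*

- *each $i$ has a point $x_i\in J_0$ with $f_i(x_i)\ge f_j(x_i)+\eta$ for all $j\ne i$, and*
- *there are $U$ polynomials of degree less than $s$ such that each $f_i'$ is uniformly within $\sigma$ of one of them.*

*Then, with $Y\triangleq\sigma/\eta$, we have $M\le c_s\,Y^{1/s}(U+Y)$, where $c_s$ depends only on $s$.*

*Proof.* Color each $x_i$ by a polynomial that approximates $f_i'$. Let $m\triangleq4s^2$ and $B\triangleq\lceil Y^{1/m}\rceil$. For $0\le\ell\le m$, partition $J_0$ into $B^\ell$ equal *cells* of level $\ell$. A color is *rich* in a cell $J$ of level less than $m$ if it appears in at least $3s$ of the $B$ children of $J$. Its *signature* in $J$ is then the list of the first $3s$ such children.

**Step 1) Colors with equal signatures are close.** Let $P$ and $\tilde P$ both have signature $J_1<\dots<J_{3s}$ in $J$, and fix $1\le l\le s$. Take $x_i\in J_{3l-2}$ of color $P$ and $x_j\in J_{3l-1}$ of color $\tilde P$. The function $f_j-f_i$ is negative at $x_i$ and positive at $x_j$. Its derivative is thus positive somewhere in between, and there $\tilde P-P\ge-2\sigma$.

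Exchanging the colors gives a point of the convex hull of $J_{3l-2}\cup J_{3l-1}$ where $\tilde P-P\le2\sigma$. By continuity, $|\tilde P-P|\le2\sigma$ at some point $z_l$ of this hull.

Because of the cells $J_{3l}$, the points $z_1,\dots,z_s$ are at least $|J|/B$ apart. Lagrange interpolation gives $|\tilde P-P|\le2\sigma sB^{s-1}$ on $J$. Therefore, whenever $x_i$ and $x_j$ have these two colors,
$$|f_i'-f_j'|\le4s\sigma B^s\quad\text{on }J.\tag{1}$$
For two points of the same color, (1) holds on all of $J_0$.

**Step 2) Labels.** Give each $i$ a label with two parts. The first part is the level-$m$ cell containing $x_i$. If the color of $x_i$ is rich in some cell containing $x_i$, the second part is the level of the largest such cell, together with the signature there. Otherwise, the second part is the color.

There are at most $B^m\cdot mB^{3s}$ labels of the first kind. A color that is not rich in a cell appears in fewer than $3s$ of its children. Hence there are at most $U(3s)^m$ labels of the second kind.

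**Step 3) Each label is used few times.** If $i\neq j$ share a label, then (1) holds on their common level-$m$ cell, whose length is at most $1/Y$. The function $f_i-f_j$ changes by at least $2\eta$ between $x_i$ and $x_j$, so $|x_i-x_j|\ge1/(2sB^sY)$. A label is thus used at most $3sB^s$ times, and
$$M\le3sB^s\big(mB^{m+3s}+U(3s)^m\big).$$
We conclude using $B\le2Y^{1/m}$ and $4s/m=1/s$. ∎

*Proof of Proposition 1.* For $x\in I$ and $0\le j\le H$, we have
$$x^j\le\Big(1+\frac1{2H}\Big)^H\gamma^j\le2\gamma^j.\tag{2}$$
Smoothness gives $\sum_{t\le j<h}\gamma^jr_j(a)\le\nu\rho^t$ for $a\in A^h$. Hence, for $x\in I$ and $l\ge1$,
$$0\le\partial_x^l\big(u_x(a)-u_x(a_{[t]})\big)\le2\nu\rho^t(h/\gamma)^l.\tag{3}$$
The same bound with $t=0$ controls $\partial_x^l u_x$ for every node of depth at most $h$.

(a) List $F$ as $a^1,\dots,a^M$ so that the winning points satisfy $x_1<\dots<x_M$. Let $f_i(x)=u_x(a^i)$ and $s_i=f_i'(x_i)$. Each $f_i$ is convex. Adding the two separation inequalities for $i$ and $i+1$ gives
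$$2\nu\rho^h\le\big(f_{i+1}(x_{i+1})-f_{i+1}(x_i)\big)-\big(f_i(x_{i+1})-f_i(x_i)\big)\le(s_{i+1}-s_i)(x_{i+1}-x_i).$$
By (3), $0\le s_i\le2\nu h/\gamma$. The Cauchy–Schwarz inequality then yields
$$(M-1)\sqrt{2\nu\rho^h}\le\sqrt{2\nu h|I|/\gamma}\le\sqrt\nu,$$
and (a) follows.

(b) Fix an integer $s\ge1$ and cut $I$ into $Q=\lceil\rho^{-t/s}\rceil$ equal pieces. On each piece, approximate $\partial_xu_x(a_{[t]})$ by a Taylor polynomial of degree $s-1$. By (3), the error is at most
$$2\nu(h/\gamma)^{s+1}(|I|/Q)^s\le2\nu\rho^th/\gamma.$$
Using (3) again, each $\partial_xu_x(a)$ with $a\in F$ is within $\sigma=4\nu\rho^th/\gamma$ of one of $U$ polynomials on that piece.

Apply Lemma 2 to the nodes whose winning points lie in the piece, with $\eta=\nu\rho^h$ and $Y=4h\rho^{t-h}/\gamma$. Summing over the pieces gives
$$|F|\le c\,h^2\rho^{-2h/s}(U+\rho^{t-h}),$$
where $c$ depends on $s$ and $\gamma$. It remains to choose $s>2\log(1/\rho)/\zeta$.

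(c) Suppose that distinct $a,a'\in F$ share their prefix of length $t$. Their difference $u_x(a)-u_x(a')$ changes by at least $2\nu\rho^h$ on $I$. By (3), it changes by at most $2\nu\rho^tH|I|/\gamma$. This contradicts the assumption of (c). ∎

## B ECHIDNA stays within its budget

The dyadic intervals of any one length have total length $1$. The exploration therefore uses at most $(L+1)^2|\mathcal G|^2n/Z=n/2$ openings. The validation uses at most $KGHT\le n/2$.

## C Proofs of the lemmas

We first define a second favorable event. Let $\xi'$ be the event that either $\chi=1$, or every validated record satisfies
$$\hat u_x(a^{x,c})\le u_x(a^{x,c})+4bH\log n/T.$$

**Lemma 3.** *For $b>0$ and all large $n$, we have $\mathbb P(\xi\cap\xi')\ge1-2/n$.*

*Proof.* The exploration computes at most $Kn$ empirical means. Each one uses a fresh batch whose size $m$ is fixed before the batch is drawn. By the Azuma–Hoeffding inequality, all these means are accurate to $L/\sqrt m$, except with probability at most $2Kn\,e^{-L^2/(2b^2)}\le1/n$. In that case, for $x\in I$,
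$$|\hat u_x(a)-u_x(a)|\le\sum_{t<H}\frac{g^tL}{\sqrt{2^pg^{2t}}}=e_p,$$
so $\xi$ holds.

Now condition on the exploration. Consider a step of a validated record, with mean reward $r$ and first sample $y$. A new sample is within $2b$ of $y$ and has conditional mean $r$. It thus differs from $y$ with conditional probability at least $|y-r|/(2b)$. If $|y-r|>4b\log n/T$, then $T$ new samples all equal $y$ with probability at most $n^{-2}$.

There are at most $KGH\le n$ such steps. When $\chi=0$, the empirical mean of each step equals its first sample. Hence $\mathbb P(\xi')\ge1-1/n$. ∎

*Proof of Lemma 1.* We show by induction that $a^\star_{[t]}\in O_t$ for $t\le h$. This is clear for $t=0$. If it holds for $t-1$, then $a^\star_{[t]}\in S_t$. If $|S_t|\le k_t$, then (2) implies that no node is discarded, so assume otherwise.

Let $\mu$ be the margin computed from the true values $u_x$. We have $u_\gamma(a^\star_{[t]})\ge v^\star_\gamma-\nu\rho^t$, while at most $\lfloor k_t\rfloor$ nodes have $u_\gamma\ge v_\gamma^\star-3\nu\rho^t$. Hence $\mu(a^\star_{[t]})\ge2\nu\rho^t$. By condition (1), $|\hat\mu-\mu|\le\nu\rho^t/2$. Every node whose score $\hat\mu$ is at least that of $a^\star_{[t]}$ therefore belongs to
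$$X\triangleq\{a\in S_t:\mu(a)\ge\nu\rho^t\}.$$

It remains to show that $|X|\le W_t$. We use a deterministic form of the argument of Clarkson & Shor (1989). For $a\in X$, let $x_a$ attain $\mu(a)$. Draw an arc from $a$ to each other $a'\in X$ with $u_{x_a}(a')>u_{x_a}(a)-\nu\rho^t$. Such nodes, and $a$ itself, lie strictly above the $(\lfloor k_t\rfloor+1)$-th largest value at $x_a$. All out-degrees are thus at most $k_t-1$.

Every subgraph of the underlying undirected graph has a vertex of degree at most $2k_t-2$. Greedy coloring then gives an independent set of size at least $|X|/(2k_t)$. An independent set is separated on $I$, so $|X|\le2k_tM_t\le W_t$. ∎

## D Proof of Theorem 1 and Theorem 3

Throughout this appendix, $n$ is large.

**Step 1) From depth to regret.** Suppose that $a^\star_{[h]}$ is a record of a run with level $p$ and $\gamma\in I$. Let $a^n$ be the selected record and $c$ its first action.

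*Case 1) $b=0$.* Here $\chi=0$ and $\hat u=u$. Thus $v_\gamma(c)\ge u_\gamma(a^n)\ge u_\gamma(a^\star_{[h]})$, which gives
$$R_n(\gamma)\le\nu\rho^h.\tag{4}$$

*Case 2) $b>0$ and $\chi=1$.* On $\xi$, the penalized estimate of each eligible record is a lower bound on its value $u_\gamma$. Hence
$$v_\gamma(c)\ge u_\gamma(a^n)\ge\hat u_\gamma(a^\star_{[h]})-e_p\ge v^\star_\gamma-\nu\rho^h-2e_p.$$

*Case 3) $b>0$ and $\chi=0$.* Let $x$ be the grid point in $(\gamma-1/G,\gamma]$. Smoothness and $\rho\le\gamma$ imply that all mean rewards are at most $\nu$. Every $\hat u$ is therefore $H^2(\nu+b)$-Lipschitz on $[0,1]$. On $\xi'$,
$$v_\gamma(c)\ge u_x(a^{x,c})\ge\hat u_x(a^n)-\frac{4bH\log n}T\ge\hat u_\gamma(a^n)-n^{-1/2+o(1)}.$$
On $\xi$, we also have $\hat u_\gamma(a^n)\ge\hat u_\gamma(a^\star_{[h]})\ge v_\gamma^\star-\nu\rho^h-e_p$.

Combining Cases 2 and 3, on $\xi\cap\xi'$ we have
$$R_n(\gamma)\le\nu\rho^h+2e_p+n^{-1/2+o(1)}.\tag{5}$$

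**Step 2) Ranks and widths for $\kappa>1$.** Fix $\zeta\in(0,1)$ and let $w\triangleq\bar\kappa e^\zeta$. Take a dyadic window $I$ for $\gamma$ with $|I|>\gamma/(4H)$. Each of its runs has budget $n^{1-o(1)}$. For any constant $w_0\ge1$, rounding $i$ and $j$ upward gives $k,W\in\mathcal G$ such that, for $0\le t\le H$,
$$C\kappa^t\le k_t\le4C\kappa^t,\qquad w_0w^t\le W_t\le4w_0w^t.$$
We now choose $w_0$ so that the conclusion of Lemma 1 follows from its condition (1) alone.

*Case 1) $\bar\kappa=K$.* With $w_0=1$, no node is ever discarded.

*Case 2) $\bar\kappa=\kappa\rho^{-1/2}$.* By Proposition 1(a), $2k_tM_t\le16C\bar\kappa^{\,t}$. Condition (2) holds with $w_0=16C$.

*Case 3) $\bar\kappa=\rho^{-d_0}$.* Let $t'=\lfloor t/(1+d_0)\rfloor<t$. The prefixes of length $t'$ of the nodes of $S_t$ belong to $O_{t'}$, so there are at most $4w_0w^{t/(1+d_0)}$ of them. Moreover,
$$\rho^{t'-t}\le\rho^{-1}w^{t/(1+d_0)}\qquad\text{and}\qquad\kappa=\bar\kappa^{\,d_0/(1+d_0)}.$$
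Apply Proposition 1(b) with $\zeta'=\zeta d_0/(2+2d_0)$. This gives
$$\frac{2k_tM_t}{W_t}\le8Cc_{\zeta'}(4+\rho^{-1})\Big(\kappa\,e^{\zeta'}w^{-d_0/(1+d_0)}\Big)^t=8Cc_{\zeta'}(4+\rho^{-1})\,e^{-\zeta't}.$$
The right side is at most $1$ for $t\ge t_0$, where $t_0$ depends on neither $w_0$ nor $n$. Taking $w_0=8CK^{2t_0}$ gives condition (2) for $t<t_0$ as well.

**Step 3) Deterministic rewards, $\kappa>1$.** Use the run of Step 2 with $p=0$. Reaching depth $h$ costs at most $4w_0hw^h$ openings. The run therefore reaches $h=\lfloor(1-\zeta)\log n/\log w\rfloor$. Since $\zeta$ is arbitrary, (4) gives the second claim of Theorem 1.

**Step 4) Deterministic rewards, $\kappa=1$.** Take $p=0$ and a dyadic window $I$ of length $2^{-\lfloor L/2\rfloor}$. Each of its runs has budget $n^{1/2-o(1)}$. Let $m$ be the largest integer with $\rho^m>H|I|/\gamma$, so that
$$m=(1-o(1))\frac{\log n}{2\log(1/\rho)}.$$
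By Proposition 1(c), $M_t\le1$ for $t\le m$, and $M_t\le W_{t-m}$ for $t>m$.

Take a constant rank $k\in[C,2C]$ that is a power of $2$. Take $W_t=2k\cdot2^{jt/H}$ with $j=\lceil H\log_2(2k)/m\rceil$. Then $W_t\ge2k$ for all $t$, and $W_t\ge2kW_{t-m}$ for $t>m$, so Lemma 1 applies. Since $W_t\le2(4C)^{1+t/m}$, the run reaches depth
$$h=(1-o(1))\frac{m\log n}{2\log(4C)}\le H.$$
Now (4) gives the first claim of Theorem 1.

**Step 5) Stochastic rewards.** If $\kappa=1$, increase $\kappa$ slightly while keeping $\gamma^2\bar\kappa\le1$. This changes neither regularity nor $\alpha$, so we may use Step 2. Set
$$\Lambda\triangleq\frac{\max\{1,\gamma^2w\}}{\rho^2}\ge w,\qquad h\triangleq\Big\lfloor\frac{(1-\zeta)\log n}{\log\Lambda}\Big\rfloor.$$
Let $p\ge0$ be the smallest integer with $e_p\le\nu\rho^h/4$. Then $2^p\le n^{o(1)}\rho^{-2h}\le n^{1-\zeta+o(1)}$, so $p\le L$. By (2), reaching depth $h$ costs at most
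$$\sum_{t<h}4w_0w^t\big(1+4\cdot2^p\gamma^{2t}\big)\le n^{o(1)}\Lambda^h\le n^{1-\zeta+o(1)},$$
which is within the budget of the run.

On $\xi$, the node $a^\star_{[h]}$ is thus a record. The regret never exceeds $v^\star_\gamma\le\nu$. By (5) and Lemma 3,
$$\mathbb ER_n(\gamma)\le2\nu\rho^h+n^{-1/2+o(1)}+2\nu/n.$$
Letting $\zeta\to0$ proves Theorem 3. ∎

## E Proof of Theorem 2 and Theorem 4

**Step 1) A problem that reads the digits of the discount.** The states are the nodes themselves, so transitions carry no information. Fix a depth $N\ge1$. Each step is declared *free*, *forced*, or a *digit step*. Step $0$ is free, and all steps $t\ge N$ are forced. Let $t_1<\dots<t_J$ be the digit steps. Let $D(h)$ and $E(h)$ count the digit steps and the free steps among $0,\dots,h-1$.

A sequence is *live* if it plays action $0$ at all its forced steps. Its *address* is $y=\sum_ja_{t_j}K^{-j}$, where the sum runs over the digit steps it contains. We will choose weights such that
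$$0<\sigma_j\le\rho^{t_j},\qquad\sigma_{j+1}\le\sigma_j/K.\tag{6}$$

Let $\omega_j(z)$ be the $j$-th base-$K$ digit of $z\in[0,1)$, and set
$$\Phi_j(y)\triangleq\int_0^y\omega_j(z)\,dz,\qquad\phi_j(y)\triangleq\Phi_j(y)-y\,\omega_j(y).$$
Both $\omega_j(y)$ and $\phi_j(y)$ depend only on the first $j$ digits of $y$, and $|\phi_j|\le K$.

Let $\theta=\rho/\gamma$, $\lambda=\nu(1-\rho)/5$ and $\lambda'=\lambda\theta/K$. In the *base problem*, $r_t(a)=0$ if $a_{[t+1]}$ is not live. Otherwise, with $y$ the address of $a_{[t+1]}$,
$$r_t(a)=2\lambda\theta^t+\lambda'\sum_{j=1}^J\sigma_j\gamma^{-t_j}\Big(\phi_j(y)\,\mathbf 1\{t=t_j\}+\omega_j(y)\,\mathbf 1\{t=t_j+1\}\Big).$$
By (6), this reward lies in $[\lambda\theta^t,4\lambda\theta^t]$. A *perturbed problem* adds a bonus $\Delta\in(0,\lambda\theta^{N-1}]$ to the last reward of one live node of depth $N$.

**Step 2) Values in the base problem.** Fix $x\in(0,\gamma]$, and define
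$$\rho_x\triangleq\theta x,\qquad\sigma_j(x)\triangleq\sigma_j(x/\gamma)^{t_j},\qquad s_x(z)\triangleq\sum_{j=1}^J\sigma_j(x)\,\omega_j(z).$$
Since $\sigma_{j+1}(x)\le\sigma_j(x)/K$, the function $s_x$ is nondecreasing. A live infinite sequence with address $y$ has value
$$\frac{2\lambda}{1-\rho_x}+\lambda'\sum_j\sigma_j(x)\big(\Phi_j(y)+(x-y)\omega_j(y)\big)=V(x)-\lambda'\int_y^x\big(s_x(z)-s_x(y)\big)\,dz,\tag{7}$$
where $V(x)\triangleq\frac{2\lambda}{1-\rho_x}+\lambda'\sum_j\sigma_j(x)\Phi_j(x)$.

The integral is nonnegative, and it vanishes when $x$ and $y$ have the same first $J$ digits. A sequence that is not live is worse than any live continuation of its longest live prefix. Hence $v_x^\star=V(x)$, and every first action is optimal.

If $|z-y|\ge2K^{1-j}$, the segment between $y$ and $z$ contains a whole $K$-adic interval of length $K^{1-j}$. On that interval, $s_x$ increases by at least $\sigma_j(x)$. Therefore, for $1\le j\le J$,
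$$\int_y^x\big(s_x(z)-s_x(y)\big)\,dz\ge\sigma_j(x)\big(|x-y|-2K^{1-j}\big).\tag{8}$$

**Step 3) Regularity.** Consider the base problem or a perturbed one. Rewards at step $t$ are at most $5\lambda\theta^t$, so condition 1 of Definition 1 holds at $x$ with $(\nu,\rho_x)$.

For $h<N$, let $P_h$ be the number of live nodes of depth $h$ with $u_x\ge V(x)-4\nu\rho_x^h$. The bonus does not affect $P_h$.

Now let $a$ be a node of any depth $h$ with $u_x(a)\ge v_x^\star-3\nu\rho_x^h$. If its longest live prefix has length $h'<h$, then $u_x(a)\le v_x^\star-\lambda\rho_x^{h'}$. This forces $\rho^{h-h'}\ge(1-\rho)/15$, so $h-h'\le m_0$ for an integer $m_0$ that depends only on $\rho$.

Put $h''=\min\{\max\{h-m_0,0\},N-1\}$. The prefix $a_{[h'']}$ is live, and
$$u_x(a_{[h'']})\ge u_x(a)-\nu\rho_x^{h''}\ge V(x)-4\nu\rho_x^{h''}.$$
All steps from $N$ on are forced, so $a$ is determined by this prefix and at most $m_0+1$ further actions. The number of nodes counted in condition 2 is thus at most
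$$K^{m_0+1}P_{h''}.\tag{9}$$

We always have $P_h\le K^{E(h)+D(h)}$. For a sharper bound, extend a node counted by $P_h$ with zeros. This keeps its address $y$ and does not decrease its value. For $1\le j\le D(h)$, we have $t_j<h$, and so $\rho_x^h/\sigma_j(x)\le\rho^h/\sigma_j$. By (7) and (8),
$$|x-y|\le2K^{1-j}+\frac{4\nu\rho^h}{\lambda'\sigma_j}.$$
Addresses are multiples of $K^{-D(h)}$, and each one belongs to $K^{E(h)}$ live nodes. Hence, for a constant $c_1=c_1(K,\gamma,\rho)\ge1$,
$$P_h\le c_1K^{E(h)+D(h)}\big(K^{-j}+\rho^h/\sigma_j\big)\qquad\text{for }1\le j\le D(h).\tag{10}$$

**Step 4) Placing the steps.** Write $\rho=K^{-\tau}$.

*Case 1) $\kappa>1$.* If $\rho^{-d}>K$, decrease $\kappa$ until $\rho^{-d}=K$. This leaves $\bar\kappa$ unchanged and only strengthens regularity. We may thus assume that $\bar\kappa=K^{d\tau}$ with $d\tau\le1$. Let $d_1\triangleq\min\{d,1\}$, so that $\beta=d-d_1/(1+d_1)$.

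A step $1\le t<N$ is unforced if $\lfloor d\tau t\rfloor>\lfloor d\tau(t-1)\rfloor$. The $i$-th such step is a digit step if $\lfloor id_1/d\rfloor>\lfloor(i-1)d_1/d\rfloor$, and is free otherwise. Uniformly in $h\le N$ and in $N$,
$$E(h)+D(h)=d\tau h+O(1),\qquad D(h)=d_1\tau h+O(1),\qquad\tau t_j=j/d_1+O(1).$$
Take $\sigma_j=c_2K^{-j/d_1}$, which satisfies (6) for a small constant $c_2>0$.

Let $j=\lfloor\tau hd_1/(1+d_1)\rfloor$. Then $1\le j\le D(h)$ as soon as $h$ exceeds a constant. Both $K^{-j}$ and $\rho^h/\sigma_j$ are $O(K^{-\tau hd_1/(1+d_1)})$, so (10) gives
$$P_h=O(K^{\tau\beta h})=O(\kappa^h).$$
By (9), all our problems are uniformly regular for $C>C_0$, where $C_0$ does not depend on $N$.

*Case 2) $\kappa=1$.* Only step $0$ is free. Fix an integer $q\ge1$, and set
$$t_0=0,\qquad t_j=t_{j-1}+\lceil(1+j/q)/\tau\rceil,\qquad\sigma_j=\rho^{t_j},\qquad N=t_J+1.$$
Then (6) holds, and
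$$\rho^{t_{j+q}}\le K^{-j}\sigma_j,\qquad\tau t_J=J^2/(2q)+O(J).$$
If $D(h)\le q$, then $P_h\le K^{1+q}$. Otherwise, (10) with $j=D(h)-q$ gives $P_h\le2c_1K^{1+q}$.

Let $C_0=2c_1K^{m_0+3}$ and $q=\lceil\log_K(C/C_0)\rceil$. The bound (9) is then at most $C_0K^{q-1}\le C$, so all our problems are uniformly regular.

**Step 5) Hiding the bonus.** Let $\mathcal C$ be the set of live nodes of depth $N$ whose address lies in $[\gamma(1-1/N),\gamma]$. For $a\in\mathcal C$, let $x_a$ be its address. In both cases of Step 4, $K^J/N\to\infty$. For large $N$, this gives
$$|\mathcal C|\ge\gamma K^{E(N)+J}/(2N).\tag{11}$$

Put the bonus on $a\in\mathcal C$ and announce the discount factor $x_a$. By (7), the action $a_0$ is optimal, and every other first action has regret
$$\Delta x_a^{N-1}\ge\Delta\gamma^{N-1}/e.$$

Let $\mathbb P_0$ be the law of the exploration in the base problem, and $\mathbb P_a$ its law in this perturbed problem. Changing the first action of a node preserves both its address and its membership in $\mathcal C$. Averaged over $a\in\mathcal C$, the $\mathbb P_0$-probability of recommending $a_0$ when $x_a$ is announced is therefore $1/K\le1/2$. Consequently, if the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_a)$ is at most $1/4$, then for some $a\in\mathcal C$,
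$$\mathbb E_aR_n(x_a)\ge\Delta\gamma^{N-1}/(4e).\tag{12}$$

Let $T_a$ be the number of samples of the last reward of $a$. We have $\sum_{a\in\mathcal C}T_a\le Kn$.

**Step 6) Deterministic rewards.** Take $\Delta=\lambda\theta^{N-1}$. The two explorations agree until $a$ is sampled, so $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\mathbb E_0T_a$. If $|\mathcal C|\ge4Kn$, then (12) gives regret at least $\lambda\rho^{N-1}/(4e)$.

For $\kappa>1$, (11) gives $|\mathcal C|=\Omega(\bar\kappa^N/N)$. It suffices to take $N=(1+o(1))\log n/\log\bar\kappa$.

For $\kappa=1$, it suffices to take $J=(1+o(1))\log_Kn$. Then
$$\rho^{N-1}=K^{-\tau t_J}=\exp\Big(-(1+o(1))\frac{\log^2n}{2q\log K}\Big),$$
and $q\log K\ge\log(C/C_0)$. This proves Theorem 2.

**Step 7) Stochastic rewards.** Let each sample equal the base mean plus or minus $b/2$, independently and with equal probabilities. At the perturbed reward, use instead the probabilities $\frac12\pm\Delta/b$, where $\Delta\le b/4$. This raises the mean by $\Delta$ and keeps each sample within $b$ of its mean.

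One sample of that reward contributes $-\frac12\log(1-4\Delta^2/b^2)\le4\Delta^2/b^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. By the chain rule and the inequalities of Pinsker and Jensen, the average total variation is at most
$$\sqrt{\frac{2Kn\Delta^2}{b^2|\mathcal C|}}.$$
Thus (12) holds whenever $|\mathcal C|\ge32Kn\Delta^2/b^2$.

*Case 1) $\gamma^2\bar\kappa>1$.* Here $\kappa>1$. Take $\Delta=\min\{\lambda,b/4\}\,\theta^{N-1}$. The condition holds for some $N=(1+o(1))\log n/\log(\bar\kappa/\theta^2)$. By (12), the regret is $\Omega(\rho^N)=n^{-\alpha-o(1)}$.

*Case 2) $\gamma^2\bar\kappa\le1$.* Use Step 1 with $N=1$ and no digit steps. By (9), the problems are uniformly regular for $C\ge K^{m_0+1}$, and we take $C_0$ at least this large. The argument of Step 5 applies with $\mathcal C=A$ and $x_a=\gamma$. Taking $\Delta=b/\sqrt{32n}$ gives regret $\Omega(n^{-1/2})$. This proves Theorem 4. ∎
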